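# Strong Invariance Principles below the Komlós–Major–Tusnády Bound for the Zig-Zag Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random walks with non-Gaussian steps, the Komlós–Major–Tusnády error $O(\log T)$ cannot be improved. We show that the Zig-Zag sampler can improve on it, and we determine by how much. Consider the canonical one-dimensional sampler with an even, convex, $C^1$ potential $U$, and put $\psi_T=(U^{-1}(\log T)\log T)^{1/2}$. No time integral of a locally square-integrable function of the position can be approximated by a non-degenerate Brownian motion with error $o(\psi_T)$. For every such target we construct a smooth function for which the error is $O(\psi_T)$. If $U$ is superlinear and the function is square-integrable under the target, there is a gap. The optimal error is of order $\psi_T$ when the regenerative cycles satisfy Wald's exponential identity, and otherwise it is not $o(\log T)$. For the Gaussian target the two alternatives are $(\log T)^{3/4}$ and at least $\log T$, and both occur. The gap rests on a version of Bártfai's theorem, with a converse, for cumulative processes whose cycle lengths have all exponential moments.

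## 1. Introduction

Let $S=(S_t)_{t\ge0}$ be a real-valued process with continuous paths and let $\sigma>0$. A *coupling* is a probability space carrying a copy of $S$ and a standard Brownian motion $W$, with no restriction on their joint law. Its error is
$$\Delta_T=\sup_{t\le T}|S_t-\sigma W_t|.$$
A strong invariance principle with rate $\phi_T$ asserts that $\Delta_T=O(\phi_T)$ a.s. for some coupling. We say that *the optimal error is of order $\phi_T$* if, in addition, every coupling has $\limsup_T\Delta_T/\phi_T>0$ a.s.

For sums of centred i.i.d. variables with an exponential moment, Komlós, Major and Tusnády [12] obtained the rate $\log T$. By a theorem of Bártfai [3], which also follows from the Erdős–Rényi law [9], an error $o(\log T)$ forces the summands to be Gaussian.

The logarithmic rate has since been reached under dependence. Merlevède and Rio [13] obtained it for bounded functionals of geometrically ergodic Markov chains with a one-step minorisation. Bashtova and Shashkin [4] obtained it for cumulative processes with exponential moments. These rates are called optimal because the classes concerned contain random walks. This leaves open what is optimal for a given process.

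Pengel and Bierkens [14] brought such results to Piecewise Deterministic Monte Carlo. They use the regeneration of the one-dimensional Zig-Zag process at a mode of its target to derive polynomial rates, and they apply strong approximations to batch means and to increments. For light-tailed targets, the same cycles and [4] give the rate $\log T$ for a large class of functions. To our knowledge, neither a better rate nor a matching lower bound was known for this sampler.

Errors below $\log T$ are easy to find when a Brownian motion is built into the dynamics. For example, the Ornstein–Uhlenbeck process $dX=-X\,dt+dW$ satisfies $\int_0^TX_s\,ds=W_T+O(\sqrt{\log T})$. The Zig-Zag process has no such ingredient. Its paths are piecewise linear, and for the targets considered here it uses a single random number per excursion from the mode.

In this paper we find the best possible rate for the canonical one-dimensional sampler with an even log-concave target. Theorem 4.1 shows that no locally square-integrable function of the position has error $o(\psi_T)$. Theorem 4.2 constructs a smooth function with error $O(\psi_T)$. Its integral can be made to equal a Brownian motion *exactly* at every passage through the mode. For superlinear potentials and $f\in L^2(\pi)$, Theorem 4.3 identifies all functions with error $o(\log T)$ and shows that each has optimal error of order $\psi_T$. The criterion comes from Theorem 4.4, which applies to every continuous cumulative process whose cycle lengths have all exponential moments.

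The construction is related to Shiryaev's inverse first-passage problem, which asks for a boundary that Brownian motion first crosses at a time with prescribed law. See Anulova [2] for existence and Chen, Chadam and Saunders [6] for regularity. We need bounds on the derivative of the boundary both near zero and at infinity. We obtain them by letting the Brownian motion cross the curve without necessarily stopping. A different relaxation of this kind was studied by Ettinger, Evans and Hening [10].

Section 2 introduces the sampler, and Section 3 collects the facts on cycles that we use. Section 4 states the main results. Section 5 gives an application to increments and discusses limitations. Section 6 contains the proofs.

## 2. Motivating Example: The Zig-Zag sampler with a Gaussian target

Let the target be $\pi(x)\propto e^{-U(x)}$ on $\mathbb R$. The canonical Zig-Zag process $(X_t,V_t)$ moves with velocity $V_t\in\{-1,+1\}$ and reverses it at rate $(V_tU'(X_t))^+$. The following assumption is in force whenever we discuss this process.

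**Assumption 1.** The potential $U$ is continuously differentiable, even and convex, with $U(0)=0$ and $U(x)\to\infty$ as $|x|\to\infty$.

We call $U$ *superlinear* if $U(x)/|x|\to\infty$. For $T>1$ define $r_T>0$ and $\psi_T$ by
$$U(r_T)=\log T,\qquad \psi_T=\sqrt{r_T\log T}.$$
By convexity,
$$\frac{U(x)}{|x|}\le\frac{\log T}{r_T}\ \text{ for }0<|x|\le r_T,\qquad \frac{U(x)}{|x|}\ge\frac{\log T}{r_T}\ \text{ for }|x|\ge r_T.\tag{1}$$
We have $r_T\to\infty$ and $r_T=O(\log T)$, and $r_{T'}\sim r_T$ whenever $\log T'\sim\log T$. Moreover, $\psi_T=o(\log T)$ exactly when $U$ is superlinear.

We study $S_t=\int_0^tf(X_s)\,ds$, with any centring constant absorbed into $f$. Write
$$F(x)=\int_0^{|x|}f(y\operatorname{sgn}x)\,dy$$
for the integral collected on a straight run between $0$ and $x$.

The process never turns while approaching $0$. Started from $(0,+1)$, it runs to $H_1$ and back, then to $-H_2$ and back, and so on. The heights $H_k$ are i.i.d. with $\mathbb P(H_k>h)=e^{-U(h)}$; see Bierkens and Duncan [5] for this decomposition. An excursion to $\pm H$ takes time $2H$ and contributes $2F(\pm H)$ to $S$.

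For $U(x)=x^2/2$, the longest straight run before time $T$ has length of order $r_T=\sqrt{2\log T}$. The largest Brownian increments over windows of this length have order $\psi_T\asymp(\log T)^{3/4}$. This suggests a limit on the accuracy of any coupling, but the argument is only a heuristic. The function $f$ is arbitrary, so $S$ need not be regular along a straight run. Nor is it clear that any $f$ comes near this limit.

## 3. Regenerative cycles and Wald's identity

A continuous process $S$ with $S_0=0$ is *cumulative* if there are times $0=R_0<R_1<\cdots$ such that the cycles
$$\mathcal C_k=\big(\tau_k,\ (S_{R_{k-1}+s}-S_{R_{k-1}})_{s\le\tau_k}\big),\qquad\tau_k=R_k-R_{k-1},$$
are i.i.d. Put $\xi_k=S_{R_k}-S_{R_{k-1}}$ and $M_k=\max_{s\le\tau_k}|S_{R_{k-1}+s}-S_{R_{k-1}}|$. We drop the index for a generic cycle. For the Zig-Zag process started from $(0,+1)$, a cycle consists of two excursions:
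$$\tau=2H_1+2H_2,\qquad \xi=2F(H_1)+2F(-H_2).$$
The asymptotic variance is $\sigma_f^2=\mathbb E\xi^2/\mathbb E\tau$ when $\mathbb E\xi=0$.

**Proposition 3.1** (Bashtova and Shashkin [4, Theorem 1]). *Suppose that $\mathbb Ee^{c\tau}+\mathbb Ee^{cM}<\infty$ for some $c>0$, that $\mathbb E\xi=0$, and that $\sigma^2=\mathbb E\xi^2/\mathbb E\tau$. Then some coupling has $\Delta_T=O(\log T)$ a.s.*

We say that *Wald's identity* holds if
$$\mathbb E\exp\big(\theta\xi-\tfrac12\sigma^2\theta^2\tau\big)=1\quad\text{for all }\theta\in\mathbb R.\tag{W}$$
If $\tau\equiv1$, this says that $\xi\sim\mathcal N(0,\sigma^2)$. Suppose that $\tau$ has all exponential moments and (W) holds. Then
$$\mathbb Ee^{\theta\xi}\le\big(\mathbb Ee^{2\theta\xi-2\sigma^2\theta^2\tau}\big)^{1/2}\big(\mathbb Ee^{2\sigma^2\theta^2\tau}\big)^{1/2}<\infty .$$
Hence the left side of (W) is entire, and (W) extends to complex $\theta$. Differentiating at $0$ gives $\mathbb E\xi=0$ and $\sigma^2=\mathbb E\xi^2/\mathbb E\tau$.

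Let $p_t$ denote the $\mathcal N(0,t)$ density. We use the following case of Rost's embedding theorem, for the transient process $(t,W_t)$.

**Proposition 3.2** (Rost [15]). *Let $\nu$ be a probability measure on $(0,\infty)\times\mathbb R$ such that*
$$\int_{\{s<t\}}p_{t-s}(x-y)\,\nu(ds,dy)\le p_t(x)\quad\text{for all }t>0,\ x\in\mathbb R.$$
*Then there is a randomised stopping time $\varsigma$ of $W$ such that $(\varsigma,W_\varsigma)$ has law $\nu$.*

## 4. Main Theorems

The results on the Zig-Zag process hold for every initial distribution, unless one is specified. We begin with the lower bound.

**Theorem 4.1.** *Let Assumption 1 hold, let $f$ be locally square-integrable, and let $\sigma>0$. Then every coupling satisfies $\limsup_T\Delta_T/\psi_T>0$ a.s. If $U$ is superlinear, then*
$$\limsup_{T\to\infty}\frac{\Delta_T}{\psi_T}\ge\frac{\sigma}{200}\quad\text{a.s.}$$

The proof uses the fact that each excursion retraces its own path. The next theorem shows that the bound is attained for every target in the class.

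**Theorem 4.2.** *Let Assumption 1 hold. There are an even function $f\in C^\infty(\mathbb R)$ and a coupling with $\sigma=1$ such that*
$$\limsup_{T\to\infty}\frac{\Delta_T}{\psi_T}\le1+\sqrt2\quad\text{a.s.}$$
*If the process starts from $(0,+1)$, then $S_t=W_t$ whenever $X_t=0$. For some constants $C$ and $K$,*
$$|F(x)|\le\sqrt{|x|(U(x)+\log2)},\qquad |f(x)|\le C\big(1+|x|+U'(|x|+1)\big)^K.\tag{2}$$

Under Assumption 1, therefore, the rate $\log T$ can be beaten by some locally square-integrable $f$ if and only if $U$ is superlinear. The best rates for some targets are as follows.

| $U(x)$ | Order of $\psi_T$ |
|---|---|
| $\sqrt{1+x^2}-1$ | $\log T$ |
| $x^2/2$ | $(\log T)^{3/4}$ |
| $\lvert x\rvert^\alpha$, $\alpha>1$ | $(\log T)^{1/2+1/(2\alpha)}$ |
| $\cosh x-1$ | $(\log T\,\log\log T)^{1/2}$ |

In each of these cases, (2) shows that $f$ has moments of all orders under $\pi$. Since $r_T\to\infty$, the Ornstein–Uhlenbeck rate $\sqrt{\log T}$ is never attained.

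For square-integrable functions, no rate strictly between $\psi_T$ and $\log T$ is ever optimal.

**Theorem 4.3.** *Let Assumption 1 hold with $U$ superlinear. Let $f\in L^2(\pi)$ and $\sigma>0$.*

*(i) If (W) holds, the optimal error is of order $\psi_T$, and some coupling has $\limsup_T\Delta_T/\psi_T\le70\sigma$ a.s. Moreover,*
$$\sigma\le\limsup_{|x|\to\infty}\frac{|F(x)|}{\sqrt{|x|U(x)}}\le\sqrt2\,\sigma.\tag{3}$$

*(ii) If (W) fails, every coupling has $\limsup_T\Delta_T/\log T>0$ a.s.*

When the function of Theorem 4.2 is in $L^2(\pi)$ and $U$ is superlinear, it falls under (i). By (2), it attains the lower bound in (3).

The criterion (W) is not special to the Zig-Zag process. For a cycle length with all exponential moments, define
$$v(\ell)=\inf_{c>0}\frac{\ell+\log\mathbb Ee^{c\tau}}{c},\qquad\ell>0.$$
This function is positive and non-decreasing. It satisfies $v(a\ell)\le a\,v(\ell)$ for $a\ge1$, and $v(\ell)=o(\ell)$ as $\ell\to\infty$.

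**Theorem 4.4.** *Let $S$ be a continuous cumulative process with $\mathbb Ee^{c\tau}<\infty$ for all $c$, and let $\sigma>0$. The following are equivalent.*

*(a) Some coupling has $\Delta_T=o(\log T)$ a.s.*

*(b) Some coupling has $\Delta_T=o(\log T)$ with positive probability.*

*(c) The identity (W) holds and $\mathbb Ee^{cM}<\infty$ for all $c$.*

*Furthermore, (W) alone gives a coupling with*
$$|S_{R_k}-\sigma W_{R_k}|\le21\sigma\sqrt{v(\log k)\log k}+O(\sqrt{\log k})\quad\text{a.s.}\tag{4}$$

The implication from (b) to (c) follows the idea of Bártfai, Erdős and Rényi. The converse has no substantial counterpart for random walks, where (W) makes the steps Gaussian. It does not assume that a cycle can be embedded in Brownian motion by a stopping time.

**Corollary 4.5.** *Let Assumption 1 hold with $U$ superlinear. Let $f\in L^2(\pi)$ satisfy $\pi(f)=0$ and $F(x)=O(U(x))$ as $|x|\to\infty$, and suppose that $\sigma=\sigma_f>0$. Then the optimal error is of order $\psi_T$ if (W) holds, and of order $\log T$ otherwise. The second case includes every bounded $f$, and $f(x)=x$ for the Gaussian target.*

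*Proof.* We have $M\le C(1+U(H_1)+U(H_2))$, and $U(H_k)$ is standard exponential. Thus Proposition 3.1 applies, and Theorem 4.3 gives the rest. The two examples violate (3). ∎

**Remark 4.6.** Consider a product target whose factors satisfy Assumption 1, and a vector function $(f_1(x_1),\dots,f_d(x_d))$, as in [14, Theorem 4.7]. The coordinates of the sampler are independent Zig-Zag processes. Our upper bounds carry over by coupling the coordinates independently, and our lower bounds carry over by projection.

## 5. Increments of Additive Functionals of the Zig-Zag process

Let $a_T\in(0,T]$ be such that $a_T$ and $T/a_T$ are non-decreasing, and put
$$\beta_T=\big(2a_T[\log(T/a_T)+\log\log T]\big)^{-1/2}.$$
Csörgő and Révész [7, Theorem 1] proved that
$$\limsup_{T\to\infty}\ \sup_{t\le T-a_T}\ \sup_{s\le a_T}\beta_T|W_{t+s}-W_t|=1\quad\text{a.s.}$$
A strong invariance principle transfers this law to $S$, as in [14, Section 6]. The rate $\log T$ does so only when $a_T/\log T\to\infty$.

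**Corollary 5.1.** *In the setting of Theorem 4.3(i), suppose that $a_T/r_T\to\infty$. Then*
$$\limsup_{T\to\infty}\ \sup_{t\le T-a_T}\ \sup_{s\le a_T}\beta_T\Big|\int_t^{t+s}f(X_y)\,dy\Big|=\sigma\quad\text{a.s.}$$

*Proof.* For large $T$ we have $\beta_T^{-2}\ge\min(a_T\log T,\sqrt T)$. Hence $\beta_T\psi_T\to0$, and Theorem 4.3(i) applies. ∎

For the Gaussian target, these functionals therefore obey the Brownian law on windows of any length $a_T\gg\sqrt{\log T}$. This includes the Erdős–Rényi windows $c\log T$.

### 5.1 Discussion and suggestions for further research

The function in Theorem 4.2 is defined recursively and is not meant as a practical observable. Its role is to show that Theorem 4.1 cannot be improved. For the common observables in Corollary 4.5, the conclusion is that $\log T$ is the exact order.

Our lower bounds concern the upper limit of the error, and we have not found the best constant. We do not treat asymmetric or multimodal targets, velocity refreshment, functions of the velocity, or general targets in higher dimensions. The proof of Theorem 4.1 relies on retracing, so the best rate may be different in those settings.

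## 6. Proofs

By scaling we take $\sigma=1$ throughout. We first record some almost sure properties of $W$ and of $X$. They involve only the marginal laws, so they hold under every coupling.

**Lemma 6.1.** *Almost surely, as $T\to\infty$,*
$$\Big|\int\chi\,dW\Big|\le\|\chi\|_2\sqrt{(2+o(1))\log T}+O(\sqrt{\log T}).$$
*The bound is uniform over sums $\chi$ of at most four signed indicators of intervals, all contained in one subinterval of $[0,T]$ of length at most $\log^2T$.*

*Proof.* Round the endpoints to integers. This changes $\|\chi\|_2$ by $O(1)$. It changes the integral by $O(\sqrt{\log T})$, which bounds the oscillation of $W$ on unit intervals in $[0,T+1]$. For $T\le e^n$ there are at most $e^nn^{O(1)}$ rounded functions. Each satisfies
$$\mathbb P\Big(\Big|\int\chi\,dW\Big|>\|\chi\|_2\sqrt{(2+2\epsilon)n}\Big)\le e^{-(1+\epsilon)n}.$$
The Borel–Cantelli lemma completes the proof. ∎

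From any initial state, the Zig-Zag process reaches $(0,+1)$ in finite time. By Lemma 6.1, a fixed time shift changes $W$ on $[0,T]$ by $O(\sqrt{\log T})=o(\psi_T)$. Thus removing the initial segment, or prefixing an independent one, does not affect any of our bounds. From now on the process starts from $(0,+1)$.

**Lemma 6.2.** *There is a constant $C_0$ such that the following hold almost surely.*

*(i) $\max_{t\le T}U(X_t)\le(1+o(1))\log T$ and $\max_{t\le T}|X_t|\le(1+o(1))r_T$.*

*(ii) The process reaches $x$ before time $\exp((1+o(1))U(x))$, as $|x|\to\infty$.*

*(iii) For large $T$, the zeros of $X$ cut each subinterval of $[0,T]$ of length at most $r_T$ into at most $C_0\log T$ pieces.*

*Proof.* The variables $U(H_k)$ are i.i.d. standard exponential. Their maximum over the odd indices $k\le n$ is a.s. asymptotic to $\log n$, and so is their maximum over the even indices. Together with $R_n\sim n\mathbb E\tau$ and (1), this gives (i) and (ii).

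For (iii), note that
$$\mathbb P(H_{i+1}+\dots+H_{i+j}\le y)\le e^y(\mathbb Ee^{-H_1})^j.$$
Take $y=r_T=O(\log T)$ and let $j$ be a large multiple of $\log T$. Sum over the $O(T)$ relevant indices $i$, and apply the Borel–Cantelli lemma along $T=e^n$. ∎

### 6.1 Proof of Theorem 4.1

For an integer $j\ge12$, put $\delta=1/j$, $T=e^n$ and $a=\delta^2r_T$. Then $\sqrt{a\log T}=\delta\psi_T$. For a window $J=[t,t+2a]$, let
$$\chi=\mathbf 1_{(t,t+a]}-\mathbf 1_{(t+a,t+2a]}.$$
The interval $[0,T/2]$ contains $e^{n-o(n)}$ windows with disjoint interiors. Their integrals $\int\chi\,dW$ are independent $\mathcal N(0,2a)$ variables. By the Gaussian tail estimate and the Borel–Cantelli lemma, almost surely, for every $j$ and all large $n$, some window $J\subset[0,T/2]$ satisfies
$$\int\chi\,dW\ge(2-o(1))\,\delta\psi_T.\tag{5}$$
Fix an outcome for which this statement and Lemmas 6.1 and 6.2 hold. Put $\epsilon=\limsup_T\Delta_T/\psi_T$ and suppose that $\epsilon<1/200$. We show that $\epsilon>0$, and we reach a contradiction if $U$ is superlinear.

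*Step 1: a bound on $F$.* By Lemma 6.2(ii), the process makes a straight run from $0$ to $x$ before a time $T'$ with $\log T'\sim U(x)$. The run takes time $|x|$ and changes $S$ by $F(x)$. Since $\psi_{T'}\sim\sqrt{|x|U(x)}$, Lemma 6.1 gives
$$|F(x)|\le(\sqrt2+2\epsilon+o(1))\sqrt{|x|U(x)}\le\tfrac32\sqrt{|x|U(x)}$$
for large $|x|$. Near $0$ we have $F(x)=o(\sqrt{|x|})$ by the Cauchy–Schwarz inequality.

Choose $\eta$ with $12\eta\sqrt{2C_0}=1/10$. By (1), there is a constant $C_1$, independent of $T$, such that
$$|F(x)|\le\eta\sqrt{|x|}+\kappa|x|\quad\text{for }|x|\le r_T,\qquad\text{where }\kappa=C_1+\tfrac32\frac{\psi_T}{r_T}.\tag{6}$$
The ratio $r_T/\psi_T$ is bounded, so we can choose $\delta=1/j$ with
$$12\delta\Big(\tfrac32+C_1\limsup_T\frac{r_T}{\psi_T}\Big)\le\tfrac32.$$
If $U$ is superlinear, then $r_T/\psi_T\to0$ and we take $\delta=1/12$. Let $J$ be a window satisfying (5) for this $\delta$. There are two cases.

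*Step 2: $X$ vanishes at some $t_0\in J$.* For $s\in J$, cut the path between $t_0$ and $s$ at its zeros. A piece of duration $d$ has an endpoint at $0$, stays in $[-d,d]$, and turns at most once. Its integral therefore has the form $F(x)$ or $2F(h)-F(x)$, with $|x|,|h|\le d$. By (6), Lemma 6.2(iii) and the Cauchy–Schwarz inequality,
$$|S_s-S_{t_0}|\le3\kappa|s-t_0|+3\eta\sqrt{2aC_0\log T}.$$
We have $\int\chi\,dS=2S_{t+a}-S_t-S_{t+2a}$ and $2|t+a-t_0|+|t-t_0|+|t+2a-t_0|\le4a$. Hence
$$\Big|\int\chi\,dS\Big|\le12\kappa a+\tfrac1{10}\delta\psi_T\le\big(\tfrac85+o(1)\big)\delta\psi_T.$$
Since $\int\chi\,d(W-S)\le4\Delta_T$, (5) yields $\Delta_T\ge(\frac1{10}-o(1))\delta\psi_T$.

*Step 3: $J$ lies inside one excursion.* By Lemma 6.2(i), this excursion ends before $T$ and has duration $O(\log T)$. Let $c$ be its turning time and put $\chi^*(s)=\chi(2c-s)$. Within the excursion $X_{2c-s}=X_s$, so
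$$\int\chi^*\,dS=\int\chi\,dS.\tag{7}$$
Up to a null set, $\chi^*$ is a translate of $-\chi$. The inner product of $\chi$ with its translate by $y$ equals $2a-3|y|$ for $|y|\le a$, equals $|y|-2a$ for $a\le|y|\le2a$, and vanishes otherwise. It is therefore at least $-a$, which gives $\|\chi+\chi^*\|_2^2\le6a$. By Lemma 6.1,
$$\int(\chi+\chi^*)\,dW\le(\sqrt{12}+o(1))\delta\psi_T.$$
Combining this with (5) and (7), we obtain
$$8\Delta_T\ge\int(\chi-\chi^*)\,d(W-S)=2\int\chi\,dW-\int(\chi+\chi^*)\,dW\ge(4-\sqrt{12}-o(1))\delta\psi_T.$$

Since $4-\sqrt{12}>1/2$, both cases give $\Delta_T\ge\delta\psi_T/16$ for large $n$. Thus $\epsilon\ge\delta/16>0$. If $U$ is superlinear, then $\epsilon\ge1/192$, a contradiction. ∎

### 6.2 Theorem 4.2

The duration $2H$ of an excursion has survival function, hazard rate and density
$$m(t)=e^{-U(t/2)},\qquad\lambda(t)=\tfrac12U'(t/2),\qquad g=\lambda m.$$
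The function $\lambda$ is continuous and non-decreasing. We seek a smooth curve $b$ such that $(2H,b(2H))$ satisfies the hypothesis of Proposition 3.2. This means that
$$u(t,x):=p_t(x)-\int_0^tg(s)\,p_{t-s}(x-b(s))\,ds\tag{8}$$
must be non-negative. One may think of $u$ as a heat distribution drained by a point sink at $b(t)$. We will repeatedly move the sink to a place where $u$ is large.

Fix $t_1\in(0,1]$ with $4t_1\lambda(1)\le1$. We consider continuous curves $b$ that vanish on $[0,t_1]$. The function $u$ is continuous for $t>0$, and it is bounded for $t$ in compact subsets of $(0,\infty)$. Off the graph of $b$ it solves $\partial_tu=\frac12\partial_x^2u$. It also satisfies $u\le p_t$ and $\int u(t,x)\,dx=m(t)$. For $0<s<t$,
$$u(t,\cdot)=p_{t-s}*u(s,\cdot)-\int_s^tg(y)\,p_{t-y}(\cdot-b(y))\,dy.\tag{9}$$
Since $p_{t-s}\le\sqrt{t/(t-s)}\,p_t$, we have
$$u(t,\cdot)\ge(1-2t\lambda(1))\,p_t\ge\tfrac12p_t\qquad\text{for }t\le t_1.\tag{10}$$

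The first lemma shows that the sink can travel without crossing a region where $u$ is small. It is a probabilistic form of Sturm's principle on sign changes of solutions of the heat equation; compare Angenent [1].

**Lemma 6.3.** *Suppose that $u(s,b(s))\ge\vartheta>0$ for all $s\in(0,t]$. Then $u(t,\cdot)\ge0$. If also $u(t,x)\ge\vartheta$, then $u(t,y)\ge\vartheta$ for every $y$ between $b(t)$ and $x$.*

*Proof.* Fix $0<\epsilon<\min(t,t_1)$ and let $B$ be a Brownian motion. By (9), for each $z$ the process
$$N_s=u(t-s,z+B_s),\qquad0\le s\le t-\epsilon,$$
is a bounded continuous submartingale. We use this in two ways.

If $u(t,z)>\alpha'$, optional stopping shows that $N$ stays above $\alpha'$ with positive probability. Hence there is a continuous path on $[\epsilon,t]$, ending at $z$, along which $u>\alpha'$.

If $u(t,z)<\alpha<\vartheta$, then $(t-s,z+B_s)$ avoids the graph of $b$ until $N$ reaches $\alpha$. By Itô's formula, $N$ stopped at that moment is a martingale. It therefore stays below $\alpha$ with positive probability. Hence there is a continuous path on $[\epsilon,t]$, ending at $z$, along which $u<\alpha$.

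With $\alpha=0$, the second statement and (10) show that $u(t,\cdot)\ge0$.

Now suppose that $y$ lies between $b(t)$ and $x$, and that $u(t,y)<\alpha<\alpha'<\vartheta\le u(t,x)$. Take a path $y(\cdot)$ ending at $y$ along which $u<\alpha$, and a path $x(\cdot)$ ending at $x$ along which $u>\alpha'$. The path $y(\cdot)$ meets neither $b$ nor $x(\cdot)$. Thus $y(\epsilon)$ lies between $0$ and $x(\epsilon)$. By (10) and $u\le p_\epsilon$ at time $\epsilon$,
$$\alpha>(1-2\epsilon\lambda(1))\,p_\epsilon(y(\epsilon))\ge(1-2\epsilon\lambda(1))\,p_\epsilon(x(\epsilon))\ge(1-2\epsilon\lambda(1))\,\alpha'.$$
This is false for small $\epsilon$. ∎

The second lemma bounds the speed at which $u$ changes, whatever the curve does. Put $L(t)=2/t_1+\lambda(t+1)$.

**Lemma 6.4.** *Let $t\ge t_1$ and suppose that $u\ge0$ up to time $t$. Then for $0\le h\le1/L(t)$,*
$$\|u(t+h,\cdot)-u(t,\cdot)\|_\infty\le5L(t)\,m(t)\sqrt h.$$

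*Proof.* Write $L=L(t)$ and $d=1/L\le t/2$. Then $m(t-d)\le e\,m(t)$, and $g\le eL\,m(t)$ on $[t-d,t+h]$. The function $p_s-p_{s+h}$ has a non-negative Fourier transform, so $\|p_s-p_{s+h}\|_\infty=p_s(0)-p_{s+h}(0)$.

Apply (9) from time $t-d$ to both $u(t+h,\cdot)$ and $u(t,\cdot)$. Their difference is at most
$$e\,m(t)\big(p_d(0)-p_{d+h}(0)\big)+eL\,m(t)\Big(\int_0^\infty\big(p_s(0)-p_{s+h}(0)\big)\,ds+\int_0^hp_s(0)\,ds\Big)$$
in absolute value. We have $p_d(0)-p_{d+h}(0)\le L\sqrt h/5$, and each integral equals $\sqrt{2h/\pi}\le4\sqrt h/5$. Finally, $9e/5<5$. ∎

#### 6.2.1 Proof of Theorem 4.2

Put $\varrho(t)=\sqrt{2t(U(t/2)+\log2)}$. Then
$$\int_{|x|>\varrho(t)}p_t(x)\,dx\le e^{-\varrho(t)^2/(2t)}=\tfrac12m(t).$$
Since $u(t,\cdot)\le p_t$ has integral $m(t)$, there is a point $z$ with
$$|z|\le\varrho(t),\qquad u(t,z)\ge\frac{m(t)}{4\varrho(t)}.\tag{11}$$
Starting from $t_1$, define
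$$h_n=\big(40L(t_n)(1+\varrho(t_n))\big)^{-2},\qquad t_{n+1}=t_n+h_n,\qquad\vartheta_n=\frac{m(t_n)}{8n\varrho(t_n)}.$$
The functions $L$ and $\varrho$ are non-decreasing and locally bounded. Hence $h_n$ is non-increasing and $t_n\to\infty$. Also $h_n\le1/L(t_n)$ and $\vartheta_{n+1}\le\vartheta_n\,n/(n+1)$.

We construct $b$ by induction so that
$$u(s,b(s))\ge\vartheta_n\quad\text{for all }s\in(0,t_n].\tag{12}$$
For $n=1$, this follows from (10), because $\vartheta_1\le(128t_1\log2)^{-1/2}\le(8\pi t_1)^{-1/2}$.

Suppose that (12) holds for $n$. Choose $z_n$ as in (11) at time $t_n$, so that $u(t_n,z_n)\ge2n\vartheta_n$. By Lemma 6.3, $u\ge0$ up to time $t_n$, and $u(t_n,\cdot)\ge\vartheta_n$ on the segment from $b(t_n)$ to $z_n$.

Move $b$ along this segment to $z_n$ during a time $h_n/(n(n+1))^2$. For the motion, use a rescaled copy of one fixed monotone $C^\infty$ step function that is constant near its endpoints. Then keep $b=z_n$ until $t_{n+1}$. By Lemma 6.4 and the choice of $h_n$,
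$$\|u(t_n+h,\cdot)-u(t_n,\cdot)\|_\infty\le n\vartheta_n\sqrt{h/h_n}\qquad\text{for }h\le h_n.$$
During the motion, $u(s,b(s))\ge\vartheta_n-\vartheta_n/(n+1)\ge\vartheta_{n+1}$. After it, $u(s,b(s))\ge2n\vartheta_n-n\vartheta_n\ge\vartheta_{n+1}$. This proves (12) for $n+1$.

We have obtained a $C^\infty$ curve $b$ that vanishes near $0$ and satisfies $|b|\le\varrho$. By Lemma 6.3, $u\ge0$ at all times. Define
$$f(x)=b'(2|x|),\qquad\text{so that}\qquad F(x)=\tfrac12b(2|x|).$$
This function is even and smooth, and $|b|\le\varrho$ gives the first bound in (2). On $[t_n,t_{n+1}]$ we have $|b'|\le C\varrho(t_n)n^4/h_n$, where $n-1\le t_n/h_n$. Also $\varrho(t)^2\le2t(t\lambda(t)+1)$. Hence $|b'(t)|$ is bounded by a polynomial in $t$ and $\lambda(t+1)$, which gives the second bound in (2).

By Proposition 3.2, there is a randomised stopping time $\varsigma$ with the law of $2H$ such that $W_\varsigma=b(\varsigma)$. Repeat this stopping rule with independent randomisations. The strong Markov property gives i.i.d. durations $\varsigma_1,\varsigma_2,\dots$, over which $W$ changes by $b(\varsigma_1),b(\varsigma_2),\dots$. Build the Zig-Zag process from the heights $H_k=\varsigma_k/2$. Its $k$th excursion takes time $\varsigma_k$ and contributes $2F(\pm H_k)=b(\varsigma_k)$. Thus $S=W$ at every zero of $X$.

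Finally, let $t\le T$ and let $t_0$ be a zero of $X$ nearest to $t$. Then $|t-t_0|=|X_t|$ and $|S_t-S_{t_0}|=|F(X_t)|$. By (2) and Lemmas 6.1 and 6.2(i), uniformly in $t\le T$,
$$|S_t-W_t|\le|F(X_t)|+|W_t-W_{t_0}|\le(1+\sqrt2+o(1))\psi_T.\qquad∎$$

### 6.3 Theorem 4.4

The first lemma says that, under (W), a cycle followed by a stretch of Brownian motion is nearly Gaussian in total variation.

**Lemma 6.5.** *Suppose that $\tau$ has all exponential moments and that (W) holds. For $w,c>0$ put*
$$q(x)=\mathbb E[p_{w-\tau}(x-\xi);\ \tau\le w/2],\qquad\beta=e^{-cw/8}\,\mathbb Ee^{c\tau}.$$
*Then $\int(p_w-q)^+\le3\sqrt\beta$.*

*Proof.* By (W) with $\theta=i\eta$, the Fourier transform of $p_w-q$ is
$$e^{-\eta^2w/2}-\mathbb E\big[e^{i\eta\xi-\eta^2(w-\tau)/2};\tau\le w/2\big]=e^{-\eta^2w/2}\,\mathbb E\big[e^{i\eta\xi+\eta^2\tau/2};\tau>w/2\big].$$
If $\eta^2\le c$, the right side has modulus at most $e^{-\eta^2w/2}e^{-cw/4}\,\mathbb Ee^{c\tau}$. If $\eta^2>c$, the left side has modulus at most $2e^{-\eta^2w/4}$. In both cases the modulus is at most $2\beta e^{-\eta^2w/8}$.

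Fourier inversion gives $\|p_w-q\|_\infty\le4\beta(2\pi w)^{-1/2}$. Since $q\ge0$, we have $(p_w-q)^+\le(p_w\|p_w-q\|_\infty)^{1/2}$. The integral of this bound is at most $2\sqrt{2\beta}$. ∎

The second lemma is a form of the classical law for maximal segmental sums; see Iglehart [11] and Dembo and Karlin [8]. We include its short proof.

**Lemma 6.6.** *Suppose that $\tau$ and $M$ have all exponential moments and that $\mathbb E\xi=0$. For $\theta\ne0$ put $\zeta=\theta\xi-\theta^2\tau/2$ and $\gamma=\sup\{s:\mathbb Ee^{s\zeta}\le1\}\in(0,\infty]$. Then*
$$D_T(S):=\sup_{0\le s\le t\le T}\big\{\theta(S_t-S_s)-\tfrac12\theta^2(t-s)\big\}$$
*satisfies $D_T(S)/\log T\to1/\gamma$ a.s.*

*Proof.* Almost surely $\tau_k+M_k=o(\log k)$ and $R_n\sim n\mathbb E\tau$. It therefore suffices to consider $\max_{i\le j\le n}(\zeta_{i+1}+\dots+\zeta_j)$.

For $0<s<\gamma$, the maximal inequality for non-negative supermartingales gives
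$$\mathbb P\Big(\sup_j(\zeta_{i+1}+\dots+\zeta_j)>y\Big)\le e^{-sy}.$$
Taking $y=(1+\epsilon)s^{-1}\log i$ and applying the Borel–Cantelli lemma gives the upper bound.

For the lower bound, let $\gamma<\infty$. Then $\mathbb Ee^{\gamma\zeta}=1$ and $\mu:=\mathbb E[\zeta e^{\gamma\zeta}]>0$. By Cramér's theorem,
$$\mathbb P(\zeta_1+\dots+\zeta_j\ge j\mu)=e^{-\gamma\mu j+o(j)}.$$
Take $j=\lfloor(1-\epsilon)\log n/(\gamma\mu)\rfloor$. The probability that all $\lfloor n/j\rfloor$ disjoint blocks of length $j$ have sum below $j\mu$ is summable in $n$. This gives the lower bound. ∎

#### 6.3.1 Proof of Theorem 4.4

*Proof of (4).* We remove the cycles from $W$ one at a time, in the manner of Lindeberg's replacement method. Put $w_k=9v(4\log(k+1))$. By the definition of $v$, for $w=w_k$ we can choose $c$ in Lemma 6.5 with $\beta\le(k+1)^{-4}$.

We first describe one step, with $w=w_k$. Take a cycle $\mathcal C$ and an independent Brownian motion $B'$, and put $s_0=(w-\tau)^+$. The process $\tilde B_t=B'_{s_0+t}-B'_{s_0}$ is a Brownian motion independent of $(\mathcal C,B'_{s_0})$. On $\{\tau\le w/2\}$, the variable $\xi+B'_{s_0}$ has sub-probability density $q$.

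By Lemma 6.5 and maximal coupling, we can construct $G\sim\mathcal N(0,w)$ from $(\mathcal C,B'_{s_0})$ and independent randomisation so that
$$\mathbb P\big(\tau\le w/2,\ G=\xi+B'_{s_0}\big)\ge1-3(k+1)^{-2}.$$
Let $B$ be a Brownian bridge from $0$ to $G$ on $[0,w]$, built with fresh randomness, followed by $G+\tilde B$. Then $B$ is a standard Brownian motion. With $\tau'=\min(\tau,w)$ and $\varepsilon=G-\xi-B'_{s_0}$, we have
$$B_t=\xi+\varepsilon+B'_{t-\tau'}\quad\text{for all }t\ge w.\tag{13}$$
Outside an event of probability $3(k+1)^{-2}$, we have $\tau'=\tau$ and $\varepsilon=0$.

Now start from $B^0=W$. At step $k$, draw $(\mathcal C_k,B^k)$ from the conditional law of $(\mathcal C,B')$ given $B=B^{k-1}$, using fresh randomness. By induction, $\mathcal C_1,\dots,\mathcal C_k,B^k$ are independent and have the correct laws. The cycles therefore define a copy of $S$.

Put $R_k'=\tau_1'+\dots+\tau_k'$. Since $w_k$ is non-decreasing, iterating (13) gives
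$$W_{R_k'+t}=S_{R_k}+\sum_{j\le k}\varepsilon_j+B^k_t\quad\text{for all }t\ge w_k.$$
By the Borel–Cantelli lemma, almost surely $\sum_{j\le k}\varepsilon_j=O(1)$ and $R_k'=R_k+O(1)$. The same lemma gives $|B^k_{w_k}|\le2\sqrt{w_k\log k}$ for large $k$. Take $t=w_k$, which is $o(\log k)$, and apply Lemma 6.1:
$$|S_{R_k}-W_{R_k}|\le(2+\sqrt2+o(1))\sqrt{w_k\log k}+O(\sqrt{\log k}).$$
Since $w_k\le(36+o(1))v(\log k)$ and $6(2+\sqrt2)<21$, this proves (4).

*(c) implies (a).* The right side of (4) is $o(\log k)$. Also $M_k+\tau_k=o(\log k)$ a.s. By Lemma 6.1, both $S$ and $W$ oscillate by $o(\log k)$ during the $k$th cycle. This gives (a), and (a) trivially implies (b).

*(b) implies (c).* Let $A$ be the event that $\Delta_T=o(\log T)$. The oscillation of $W$ during the $k$th cycle is a.s. $o(\log k)$, so $M_k=o(\log k)$ on $A$. Since $\mathbb P(A)>0$, the second Borel–Cantelli lemma gives $\sum_k\mathbb P(M>\epsilon\log k)<\infty$ for every $\epsilon>0$. Hence $M$ has all exponential moments. The law of large numbers, applied on $A$, gives $\mathbb E\xi=0$.

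Fix $\theta\ne0$. Lemma 6.6 gives $D_T(S)/\log T\to1/\gamma$. Applied to $W$ with cycles of unit length, it gives $D_T(W)/\log T\to1$. On $A$,
$$|D_T(S)-D_T(W)|\le2|\theta|\Delta_T=o(\log T).$$
Thus $\gamma=1$. By continuity $\mathbb Ee^\zeta=1$, which is (W). ∎

### 6.4 Proof of Theorem 4.3

*Cycle lengths.* Put $c=\log T/(4r_T)$. By (1), $2cH\le\frac12\log T+\frac12U(H)$. Since $\mathbb Ee^{U(H)/2}=2$, we get $\mathbb Ee^{c\tau}\le4T$. Superlinearity means that $c\to\infty$ with $T$. Hence $\tau$ has all exponential moments, and
$$v(\log T)\le(8+o(1))\,r_T.\tag{14}$$
Part (ii) now follows from Theorem 4.4. For the rest of the proof, assume (W).

*The upper bound in (3).* By (W) and Chernoff's inequality,
$$\mathbb P(|\xi|\ge y,\ \tau\le t)\le2e^{-y^2/(2t)}\qquad\text{for }y\ge0,\ t>0.\tag{15}$$
Let $h$ be large and put $I=[h-e^{-U(h)},h]$. For $x\in I$, the Cauchy–Schwarz inequality gives
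$$|F(h)-F(x)|^2\le e^{-U(h)}\int_If^2\le\int_{\mathbb R}f^2e^{-U}<\infty.$$
Since $U'\ge1$ on $I$, we also have $\mathbb P(H_1\in I)\ge e^{-2U(h)}$.

Fix $h_0$ with $\mathbb P(H_2\le h_0)\ge1/2$. On $\{H_1\in I,\ H_2\le h_0\}$ we have $\tau\le2h+2h_0$ and $|\xi|\ge2|F(h)|-C$, with $C$ independent of $h$. By (15),
$$\frac{\big((2|F(h)|-C)^+\big)^2}{4(h+h_0)}\le2U(h)+\log4.$$
Thus $|F(h)|\le\sqrt{(2+o(1))hU(h)}$. The same argument applies to $F(-h)$.

*The lower bound in (3).* Suppose that it fails. The function $F(x)^2/|x|$ is bounded on bounded subsets of $\mathbb R\setminus\{0\}$. Hence there are $\epsilon\in(0,1)$ and $C$ such that
$$\frac{F(x)^2}{|x|}\le(1-\epsilon)U(x)+C\quad\text{for all }x\ne0.$$
Since $2\theta F(x)-\theta^2|x|\le F(x)^2/|x|$, we obtain for all $\theta$
$$e^{\theta\xi-\theta^2\tau/2}\le e^{2C+(1-\epsilon)(U(H_1)+U(H_2))}.$$
The right side is integrable, and the left side tends to $0$ a.s. as $\theta\to\infty$. Dominated convergence contradicts (W).

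*The coupling.* Use the coupling of (4). By (14), its error at regeneration times up to $T$ is at most $(21\sqrt8+o(1))\psi_T$. By the upper bound in (3) and Lemma 6.2(i),
$$\max_{t\le T}|F(X_t)|\le(\sqrt2+o(1))\psi_T.$$
Between a time $t\le T$ and the preceding regeneration time, $S$ changes by at most five times this maximum. The elapsed time is at most $(4+o(1))r_T$, so Lemma 6.1 shows that $W$ changes by at most $(\sqrt8+o(1))\psi_T$. Therefore
$$\limsup_{T\to\infty}\frac{\Delta_T}{\psi_T}\le22\sqrt8+5\sqrt2<70\quad\text{a.s.}$$
Theorem 4.1 supplies the matching lower bound. ∎
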